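# On the size of the solution set for the planar polyhedral location problem with average distances

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines, up to logarithmic factors, the complexity of the planar single facility location problem with average distances under total polyhedrality. The demand is uniform on convex polygons with $n$ vertices in all, the unit ball has $g$ vertices, and the objective is the maximum of $r$ given nonnegative combinations of the average distances. For every polygonal norm and every $r\ge3$ we construct instances with four demand regions whose solution set has $\Omega(gnr)$ corners. Conversely, the boundary of the solution set always consists of $O(gnr\log^* r)$ arcs of degree at most three, which can be listed in expected time $O(gnr\log^3(gnr))$. One optimal solution can be found in expected time nearly linear in the input size. Running times refer to a real RAM that extracts roots of polynomials of bounded degree. An example shows that radicals do not suffice.

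**Mathematics Subject Classification** 90B85 · 68U05 · 90C25

## 1 Introduction

In the Fermat-Weber problem and its relatives, a facility is placed so as to minimize a function of its distances to finitely many points. When the customers are spread over regions, each distance can be replaced by the distance to the nearest point of a region [12] or by the average distance to it [3,7,13,15]. This paper deals with the second choice, which is the natural one when the position of the next request is random.

A planner with secondary criteria needs to know all optimal locations. Durier and Michelot [6] described this set for point demands, and Puerto and Rodríguez-Chía [13] did so for monotone norms of average distances. Section 6 of [13] also proposes an algorithm for the totally polyhedral planar case. Its stated running time is, up to logarithmic factors, $g(Mgk)^2r^0$. Here there are $M$ regions with at most $k$ vertices each, the unit ball has $g$ vertices, and the dual ball of the globalizing norm has $r^0$ vertices.

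The faster exact algorithms that we know concern the rectilinear norm and a fixed objective. Fekete et al. [7] treat the median of a polygonal region, and Wang and Zhang [16] the center of finitely supported distributions. The methods in [3,15] are numerical. We know of no nontrivial lower bound for the general problem.

We ask how far the bound of [13] can be lowered. Let $n$ be the total number of vertices of the regions, and let the globalizing norm be given by $r$ nonnegative linear forms, so that one may take $r\le r^0$. For every polygonal norm and all $M,k\ge4$, $r\ge3$, we construct a solution set with at least $Mkgr/60$ corners. Hence listing its boundary takes time $\Omega(gnr)$. We match this bound up to a factor $\log^*r$ for the size and $\log^3(gnr)$ for the expected time.

In terms of the input size $N$, the worst-case cost of the entire solution set is therefore $N^3$ up to logarithms, on instances for which the bound of [13] is of order $N^6$. In contrast, one optimal solution can be computed in expected time $O(N\log^5N)$.

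These results require a correction to Sect. 6 of [13]. Lemma 6.1 there asserts that average distances are piecewise quadratic, and the algorithm accordingly solves linear systems. The pieces are in general cubic, as was already seen for the rectilinear norm in [7]. We show that the rectilinear center of a triangle and a square need not be expressible by radicals, in analogy with Bajaj's theorem for Euclidean distances [2]. For this reason our time bounds count root extraction in bounded degree as one operation.

The algorithms use two established ideas: multidimensional search with random sampling [4,11], and fast multiplication by Cauchy matrices [9]. The latter lets us evaluate the objective without inspecting all $gn$ pairs formed by an edge and a fundamental direction.

Section 2 fixes the terminology and the results that we quote. Section 3 states the model and gives the closed form of the average distances. The lower bound is proved in Sect. 4. Section 5 computes one optimal solution, and Sect. 6 the entire solution set. Some open points close the paper.

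## 2 Basic tools and definitions

In asymptotic bounds, $\log$ and the iterated logarithm $\log^*$ are taken to be at least 1. We use the following conventions.

1. The norm $\gamma$ on $\mathbb R^2$ has a polygonal unit ball with $g=2h$ vertices. Its dual ball is a sum of $h$ segments $[-u_j,u_j]$. After a linear change of coordinates,
$$\gamma(z)=\sum_{j=1}^h|\langle u_j,z\rangle|,\qquad u_j=c_j(1,\theta_j),\quad c_j>0,\quad \theta_1<\dots<\theta_h. \tag{1}$$
2. A line *cuts* a segment or a triangle if the latter has vertices strictly on both sides of it.
3. A *corner* of a planar convex body is a boundary point with more than one supporting line. The *size* of the body is the least number of smooth arcs, each on an algebraic curve of degree at most three, that make up its boundary. The size is at least the number of corners. Points and segments have size 1.
4. Time is measured on a real RAM with random choices, which also finds the real roots of a polynomial of bounded degree in unit time. Semialgebraic problems of bounded description thus take constant time. Our algorithms are always correct, and only their running time is random.

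The known results that we need are collected next.

**Theorem 2.1**

1. *(See [8, Chapter 10]) A sum of $D$ fractions $b_j/(\zeta+\theta_j)$ can be written over the denominator $\prod_j(\zeta+\theta_j)$ in time $O(D\log^2D)$. A polynomial of degree at most $D$ can be evaluated at $p$ points in time $O((D+p)\log^2D)$.*
2. *(See [1]) The maximum of $r$ polynomials of degree at most three, all convex on a given segment or triangle, can be minimized over it in expected time $O(r)$.*
3. *(See [10]) Draw a sufficiently large constant number of lines independently and uniformly from a list of $L$ lines. With probability at least $1/2$, every triangle cut by no drawn line is cut by at most $L/2$ lines of the list.*
4. *(See [14]) Consider $r$ continuous functions, each defined on an interval and with graph on an algebraic curve of degree at most three. Their upper and lower envelopes have $O(r\log^*r)$ pieces and can be computed in time $O(r\log^2r)$.*

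## 3 The model. Closed form of the average distances

Let $T_1,\dots,T_M$ be convex polygons of positive area $|T_i|$, with $n$ vertices in all, and put
$$\bar d_i(x)=\frac1{|T_i|}\int_{T_i}\gamma(x-t)\,\mathrm dt .$$
Let $\delta^1,\dots,\delta^r\in\mathbb R^M_+$ be nonzero vectors whose supports cover $\{1,\dots,M\}$. Then $\Phi(y)=\max_l\sum_i\delta^l_i|y_i|$ is a monotone polyhedral norm, and every such norm has this form. The problem is
$$\min_{x\in\mathbb R^2}F(x):=\max_{1\le l\le r}f_l(x),\qquad f_l:=\sum_{i=1}^M\delta_i^l\bar d_i. \tag{P}$$
We write $F^*$ for its optimal value and $S$ for its solution set. If the vectors $\delta^l$ have $q$ nonzero entries altogether, the input size is $N=g+n+q$.

Let $\rho$ be the largest norm of a vertex of a region. Then $\bar d_i(x)\ge\gamma(x)-\rho$ and $\bar d_i(0)\le\rho$. Hence $S$, and the minimizers of each $f_l$, lie in $\{\gamma\le2\rho\}$. The first inequality also provides a triangle around any given lower level set of $f_l$.

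For a vertex $a$ of a region and $1\le j\le h$, put $\ell_{a,j}(x)=\langle u_j,a-x\rangle$. Let $\sigma_{a,j}(x)$ be $1$ if $\ell_{a,j}(x)\ge0$ and $-1$ otherwise. We denote by $\mathcal L$ the list of the $nh$ lines $\{\ell_{a,j}=0\}$, with repetitions.

**Lemma 3.1** *There are polynomials $Q_{a,j}$ of degree at most three, divisible by $\ell_{a,j}^2$ and computable in total time $O(gn)$, such that*
$$\bar d_i=\sum_{a\text{ vertex of }T_i}\ \sum_{j=1}^h\sigma_{a,j}Q_{a,j}. \tag{2}$$
*In particular, $\bar d_i$ is of class $C^1$. It is a polynomial of degree at most three on every segment or triangle cut by no line of $\mathcal L$.*

*Proof* Write $T_i$ as the signed sum of the triangles with apex $x$ over its counterclockwise edges $[a,b]$. The homogeneity of $\gamma$ gives
$$\bar d_i(x)=\frac1{3|T_i|}\sum_{[a,b]}\det(a-x,b-x)\sum_{j=1}^hI_j,\qquad I_j=\int_0^1|(1-s)\ell_{a,j}(x)+s\ell_{b,j}(x)|\,\mathrm ds. \tag{3}$$
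The determinant is affine in $x$. If $\langle u_j,b-a\rangle\ne0$, then
$$I_j=\frac{\sigma_{b,j}\ell_{b,j}^2-\sigma_{a,j}\ell_{a,j}^2}{2\langle u_j,b-a\rangle}. \tag{4}$$
Otherwise $I_j=\sigma_{a,j}\ell_{a,j}$, and the determinant is a constant multiple of $\ell_{a,j}$. Collecting the terms of the two edges at each vertex yields (2). □

The cubic terms do occur, and they affect the arithmetic nature of the solution.

**Proposition 3.1** *Let $\gamma=\|\cdot\|_1$, $T_1=co\{(0,0),(1,0),(1,1)\}$ and $T_2=[1,3/2]^2$. Then $\max\{\bar d_1,\bar d_2\}$ has a unique minimizer, whose second coordinate is not expressible by radicals over $\mathbb Q$.*

*Proof* Put $y=x_1$ and $z=1-x_2$. On the unit square, integration gives
$$\bar d_1=\tfrac23(y^3+z^3)-y-z+\tfrac43,\qquad \bar d_2=\tfrac32-y+z .$$
These values agree exactly when $y^3+z^3-3z=1/4$. Along the arc $y^2+z^2=1$, $0<z<y$, the left side goes from $1$ to $-\sqrt2$, so they agree at some point of the arc.

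On this arc $\nabla\bar d_1+\lambda\nabla\bar d_2=0$ with $\lambda=y^2-z^2>0$. The point therefore minimizes $(\bar d_1+\lambda\bar d_2)/(1+\lambda)$, a convex minorant of the objective that is strictly convex nearby. Hence it is the unique optimal solution.

Eliminating $y$ gives $(1-z^2)^3=(\frac14+3z-z^3)^2$. Thus $w=2z$ is a root of
$$w^6-18w^4-2w^3+96w^2+24w-30,$$
which is irreducible by Eisenstein's criterion at 2. Modulo 5 it equals $w(w^5+2w^3+3w^2+w+4)$, and the quintic has no root in $\mathbb F_5$. If the quintic had a factor $w^2+aw+b$, comparison of all coefficients except that of $w^2$ would leave $(a,b)=(0,1),(1,1),(3,4)$. These give $4,0,0$ as the coefficient of $w^2$, instead of $3$. So the quintic is irreducible.

By Dedekind's theorem, the Galois group contains a 5-cycle. Being transitive on the six roots, it is 2-transitive and hence primitive. A solvable primitive group has prime power degree, so this group is not solvable (see [5] for both theorems). □

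## 4 The lower bound

The construction has three parts. We first find two sums of average distances whose difference changes sign many times along each fundamental direction. We then choose $\Phi$ so that every sign change produces $r-2$ corners of a level set. Finally, two distant regions turn that level set into the solution set.

Fix integers $m\ge1$ and $k\ge3$ such that $\kappa:=2m(k-2)\ge4$. Consider the strips $\{0\le x_1+\theta_jx_2\le\kappa+1\}$, $1\le j\le h$. Their directions differ, so for some $H>0$ their parts with $|x_2|\ge H$ form $g$ pairwise disjoint half-strips. Let $Z$ be the compact union of their parts with $|x_2|\le H$, and put $c=\min_jc_j$.

**Lemma 4.1** *There are convex $k$-gons $T_1,\dots,T_{2m}$ and weights $a_i>0$ such that $D_1=\sum_{i\le m}a_i\bar d_i$ and $D_2=\sum_{m<i\le 2m}a_i\bar d_i$ satisfy*
$$(-1)^\nu\big(D_1(x)-D_2(x)\big)\ge c/3 \tag{5}$$
*whenever $|x_2|\ge H$ and $x_1+\theta_jx_2=\nu$ for some $j$ and some $\nu\in\{2,\dots,\kappa-1\}$.*

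*Proof* Let $B$ be the cubic B-spline with knots $0,\dots,4$. It is of class $C^2$ and vanishes outside $(0,4)$. Moreover $B(1)=B(3)=1/6$, $B(2)=2/3$, and the slope of $B''$ jumps by $(-1)^\nu\binom4\nu$ at $\nu$. Define
$$U(s)=\sum_{i=0}^{\kappa-3}(-1)^iB(s-i).$$
This function is supported on $[0,\kappa+1]$, and $(-1)^\nu U(\nu)\ge1/3$ for $\nu=2,\dots,\kappa-1$. Its second derivative is piecewise linear and vanishes at $0$ and $\kappa+1$. At $\nu=1,\dots,\kappa$ the slope of $U''$ jumps by $(-1)^\nu w_\nu$, where $w_\nu=\sum_{i=0}^{\kappa-3}\binom4{\nu-i}>0$.

Split the odd numbers in $\{1,\dots,\kappa\}$ into sets $J_1,\dots,J_m$, and the even ones into $J_{m+1},\dots,J_{2m}$, all of cardinality $k-2$. Let $p_i$ be the concave piecewise linear function on $[0,\kappa+1]$ that vanishes at both ends and whose slope drops by $w_\nu$ at each $\nu\in J_i$, and nowhere else. Comparing end values and slope jumps, we get
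$$U''=\sum_{i\le m}p_i-\sum_{i>m}p_i .$$

For $\eta>0$ put
$$T_i=\{t:\ 0\le t_1\le\kappa+1,\ 0\le t_2\le\eta\,p_i(t_1)\},\qquad a_i=\int p_i .$$
Each $T_i$ is a convex $k$-gon, and the first coordinate of its uniform distribution has density $p_i/a_i$. Replacing $t\in T_i$ by $(t_1,0)$ changes $\gamma(x-t)$ by $O(\eta)$, uniformly in $x$. Since $\int|s-t|U''(t)\,\mathrm dt=2U(s)$, formula (1) gives
$$D_1(x)-D_2(x)=2\sum_jc_jU(x_1+\theta_jx_2)+O(\eta)$$
uniformly on $\mathbb R^2$. Fix $\eta$ so that the error is at most $c/3$. At the points in the statement only one term of the sum is nonzero, and (5) follows. □

**Theorem 4.1** *For every polygonal norm with $g$ vertices and every $r\ge3$, there is an instance of (P) with $r$ forms and $2m+2$ regions, each with at most $k$ vertices, whose solution set is a convex body with at least $g(\kappa-3)(r-2)$ corners.*

*Proof* Take $D_1,D_2$ from Lemma 4.1, and put $\xi=(D_1-D_2)/(D_1+D_2)$. Choose $v$ such that $D_1+D_2\le v/2$ on $Z$. Choose distinct numbers $\xi_1,\dots,\xi_{r-1}$ of absolute value less than $\min\{1/6,\,c/(6v)\}$. For $l<r$ define
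$$\begin{aligned}f_l&=\tau_l\big[(1+2\xi_l-\xi_l^2)D_1+(1-2\xi_l-\xi_l^2)D_2\big]\\&=\tau_l(D_1+D_2)\big[1+\xi^2-(\xi-\xi_l)^2\big].\end{aligned}$$
We select the factors $\tau_l$ so that the following hold.

(a) The coefficients of $D_1$ and $D_2$ in each $f_l$ lie in $(1/2,3/2)$.

(b) Wherever $\xi=\xi_l$, we have $f_l>f_{l'}$ for all $l'\ne l$, $l'<r$.

(c) Wherever $f_l=f_{l'}=v$ with $l\ne l'$, the two gradients are linearly independent.

Conditions (a) and (b) hold whenever all $\tau_l$ are close to 1. Condition (c) says that $(v/\tau_l,v/\tau_{l'})$ is a regular value of a fixed $C^1$ map from $\mathbb R^2$ to $\mathbb R^2$. By Sard's theorem, it holds for almost every choice.

Let $W=\{x:\ f_l(x)\le v\text{ for all }l<r\}$. By (a), $W$ is a convex body with $Z$ in its interior, and $D_1+D_2\le2v$ on $W$. Each half-strip is a union of parallel rays that start in $Z$. It therefore meets the boundary of $W$ in one arc, on which $x_1+\theta_jx_2$ runs from $0$ to $\kappa+1$.

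At the points of this arc with $x_1+\theta_jx_2=\nu\in\{2,\dots,\kappa-1\}$, inequality (5) gives $(-1)^\nu\xi\ge c/(6v)$. We thus obtain $g(\kappa-3)$ disjoint open arcs of the boundary, on each of which $\xi$ takes all the values $\xi_1,\dots,\xi_{r-1}$.

By (b), each of these arcs contains $r-1$ points at which exactly one constraint of $W$ is active, a different one at each point. By connectedness, between two consecutive such points there is a point with two active constraints. By (c), it is a corner. Hence $W$ has at least $g(\kappa-3)(r-2)$ corners.

It remains to make $W$ the solution set. Take a triangle $T$, let $e=(R,0)$, and put $T_{2m+1}=T+e$, $T_{2m+2}=T-e$. For all $x$ and $t$,
$$\gamma(t+e-x)+\gamma(t-e-x)\ge2\gamma(e).$$
If $R$ is large, then $|\langle u_j,t-x\rangle|\le\langle u_j,e\rangle$ for all $j$, $t\in T$ and $x\in W$. For these points equality holds, by (1). Therefore
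$$f_r=\frac{v}{2\gamma(e)}\,(\bar d_{2m+1}+\bar d_{2m+2})$$
is at least $v$ everywhere and equals $v$ on $W$. It follows that $F^*=v$ and $S=W$. □

**Corollary 4.1** *For every polygonal norm and all $M,k\ge4$, $r\ge3$, some instance with $M$ regions of at most $k$ vertices and $r$ forms has a solution set with at least $Mkgr/60\ge gnr/60$ corners. With $M=4$, there are instances of input size $N$ with $\Omega(N^3)$ corners.*

*Proof* Take $m=\lfloor M/2\rfloor-1$. If $M$ is odd, repeat one region and halve its weights. We have $\kappa\ge\max\{4,Mk/5\}$, $\kappa-3\ge\kappa/4$ and $r-2\ge r/3$. For $M=4$ the input size is $g+2k+6+2r$, and we take $g=k=r$. □

*Remark 4.1* The origin is a vertex of $T_1$ and an interior point of $S$. So $S$ need not lie in one cell of the arrangement of $\mathcal L$, as the stopping rule of Algorithm 6.1 in [13] assumes.

## 5 Computing one optimal solution

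For a point $x$, let $P_i^x$ be the polynomial obtained from (2) by fixing the signs at their values at $x$. It has the same value and gradient as $\bar d_i$ at $x$. If $x$ is in the relative interior of a segment or triangle cut by no line of $\mathcal L$, then $P_i^x=\bar d_i$ on that set. Although (2) has $nh$ terms in all, these polynomials can be found much faster.

**Lemma 5.1** *Given $x$, the polynomials $P_1^x,\dots,P_M^x$ can be computed in time $O((n+g)\log^3g)$.*

*Proof* By (1), $\sigma_{a,j}(x)$ is monotone in $j$. For each edge $[a,b]$, binary search thus splits $\{1,\dots,h\}$ into at most three intervals $J$ on which $\sigma_{a,j}(x)$ and $\sigma_{b,j}(x)$ are constant. By (3), it suffices to find the polynomial $\sum_{j\in J}I_j$ for each of them.

If the two signs agree, then $I_j=\pm(\ell_{a,j}+\ell_{b,j})/2$, and prefix sums of the $u_j$ give the answer.

If they differ, put $b-a=(e_1,e_2)$. Then $e_1+\theta_je_2\ne0$ for all $j\in J$. By (4), the required coefficients follow in constant time from the three numbers
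$$\sum_{j\in J}\frac{c_j\theta_j^\nu}{e_1+\theta_je_2},\qquad\nu=0,1,2.$$
For $e_2=0$ these are again given by prefix sums. Otherwise they equal $R_{J,\nu}(e_1/e_2)/e_2$, where $R_{J,\nu}(\zeta)=\sum_{j\in J}c_j\theta_j^\nu/(\zeta+\theta_j)$.

Build a balanced binary tree on $\{1,\dots,h\}$, and split each $J$ into $O(\log g)$ node intervals. At each node, form the three rational functions and evaluate them at all the arguments requested there, using Theorem 2.1(1). No denominator vanishes at a requested argument. The node intervals have total length $O(g\log g)$, and there are $O(n\log g)$ requests. The bound follows. □

The search procedure is stated in a general form, because Sect. 6 uses it again.

**Lemma 5.2** *Let $f_1,\dots,f_r$ be convex $C^1$ functions on $\mathbb R^2$. Let a triangle $\Delta$ and a list of $L$ lines be such that all $f_l$ are polynomials of degree at most three on every segment or triangle in $\Delta$ that no listed line cuts. Suppose that each of the following takes time at most $E$, where $E\ge r$:*

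1. *computing all values and gradients at a point of $\Delta$;*
2. *for a segment or triangle in $\Delta$, returning a uniformly random listed line that cuts it or, if there is none, the polynomials on it.*

*Then $F=\max_lf_l$ can be minimized over $\Delta$ in expected time $O(E\log^2L)$.*

*Proof* We first minimize $F$ on a segment in $\Delta$. Draw a line that cuts the segment. The one-sided derivatives of $F$ at the crossing point identify a part that contains a minimizer, and we keep that part. With probability at least $1/2$, the number of cutting lines falls to at most $3/4$ of its value. After an expected $O(\log L)$ steps none is left, and Theorem 2.1(2) applies. The expected time is $O(E\log L)$.

Next we describe a *side test* for any line $\ell$ that cuts $\Delta$. Find a minimizer $y$ of $F$ on $\ell\cap\Delta$. Then use Theorem 2.1(2) to find a minimizer $y'$ over $\Delta$ of
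$$G(x)=\max_l\{f_l(y)+\langle\nabla f_l(y),x-y\rangle\}\le F(x).$$
If $G(y')\ge F(y)$, then $y$ minimizes $F$ over $\Delta$ and we stop. Otherwise $y'-y$ is a descent direction of $F$ at $y$. The convex set $\{x\in\Delta:F(x)<F(y)\}$ is then nonempty and misses $\ell$. Hence this set, and with it every minimizer, lies strictly on the side of $y'$.

Finally, we maintain a triangle $\Delta'\subseteq\Delta$ that contains all minimizers. Draw a constant number of lines that cut $\Delta'$, and apply the side test to each. This confines the minimizers to a convex polygon with $O(1)$ sides. Triangulate it from one vertex and test the diagonals. We obtain a new triangle, cut by none of the drawn lines.

The number of cutting lines never increases, and by Theorem 2.1(3) it is halved with probability at least $1/2$. After an expected $O(\log L)$ rounds it is zero, and Theorem 2.1(2) finishes the computation. □

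**Theorem 5.1** *An optimal solution of (P) can be computed in expected time*
$$O\big(((n+g)\log^3g+q)\log^2(gn)\big)=O(N\log^5N).$$

*Proof* Apply Lemma 5.2 to a triangle containing $\{\gamma\le2\rho\}$, without storing $\mathcal L$. Lemma 5.1 supplies the polynomials, values and gradients of the $f_l$ with $O(q)$ further operations.

For a fixed vertex $a$ and a fixed point $y$, the sign of $\ell_{a,j}(y)$ is monotone in $j$. Hence the indices $j$ whose line through $a$ cuts a given segment or triangle form $O(1)$ intervals, which binary search finds. The cutting lines can thus be counted and sampled in time $O(n\log g)$. □

## 6 Computing the entire solution set

Since $S=\bigcap_l\{f_l\le F^*\}$, we begin with a single level set.

**Lemma 6.1** *Let $f=\sum_i\delta_i\bar d_i$ with $\delta\ge0$, $\delta\ne0$, and let $v\ge\min f$. Then $K=\{f\le v\}$ has size $O(gn)$ and can be computed in expected time $O(gn\log^3(gn))$. If $v=\min f$, then $K$ is a possibly degenerate polygon with at most $g$ sides.*

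*Proof* Lemma 5.2, with direct use of (2), finds a minimizer $o$ of $f$ in expected time $O(gn\log^2(gn))$.

*Case $v=f(o)$.* By (1), $f(x)=\sum_jG_j(\langle u_j,x\rangle)$ with convex functions $G_j$. Since $\nabla f(o)=0$, a point $x$ belongs to $K$ if and only if every summand is affine on $[o,x]$. Now $G_j$ is affine on an open interval exactly when that interval misses the projections $\langle u_j,T_i\rangle$ with $\delta_i>0$. So $K$ is an intersection of $h$ strips, possibly of width zero, and can be found in time $O(gn+g\log g)$. (This is the elementary convex set of [13, Theorem 4.1].)

*Case $v>f(o)$.* The gradient of $f$ does not vanish on the boundary $\Gamma$ of $K$, so $\Gamma$ is a convex $C^1$ curve. We subdivide it into arcs along which the outer normal turns by less than $\pi$. An arc with equal end normals is a segment and is output at once. Any other arc lies in the nondegenerate triangle $\Delta$ bounded by its chord and its end tangents.

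With $\Delta$ we store the $L_\Delta$ lines of $\mathcal L$ that cut it. We also store one polynomial, the sum on $\Delta$ of the terms of $f$ that belong to the other lines. The operations of Lemma 5.2 then cost $O(L_\Delta+1)$ on $\Delta$, and so does producing these data for a subarc.

Suppose that neither $u_j$ nor $-u_j$ points strictly between the end normals of an arc. Then $\langle u_j,\cdot\rangle$ is monotone along the two tangent sides of $\Delta$. So a line orthogonal to $u_j$ cuts $\Delta$ only if it strictly separates the ends of the arc. For each $j$ the supposition fails on at most two arcs, and a line strictly separates the ends of at most two arcs. Hence every subdivision satisfies
$$\sum_\Delta L_\Delta\le4nh. \tag{6}$$

In the first phase we find, for each $w\in\{\pm u_1,\dots,\pm u_h\}$, a maximizer of $\langle w,\cdot\rangle$ on $K$. Using a triangle around $K$, choose $\Lambda>\max_{y\in K}\langle w,y-o\rangle/(v-f(o))$. The maximizers are exactly the minimizers of
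$$\max\{-\langle w,x\rangle,\ -\langle w,x\rangle+\Lambda(f(x)-v)\}. \tag{7}$$
Indeed, for $x\notin K$ the point $y=o+\frac{v-f(o)}{f(x)-f(o)}(x-o)$ lies in $K$ and satisfies $\langle w,x-y\rangle<\Lambda(f(x)-v)$.

We first treat $\pm u_1,\pm u_2$, applying Lemma 5.2 to (7) on the triangle around $K$. This gives four arcs. Whenever some of the directions $\pm u_j$ lie strictly between the end normals of an arc, we take the median one. Its maximizers lie on that arc, so we find one by minimizing (7) over $\Delta$, and split the arc there. There are $O(\log g)$ levels, and by (6) each takes expected time $O(gn\log^2(gn))$.

In the second phase, every line that cuts $\Delta$ strictly separates the ends of the arc and crosses it once. Choose such a line $\ell$ at random. The segment $\ell\cap\Delta$ joins an inner point of the chord, where $f<v$, to a point of a tangent, where $f\ge v$. Sort the crossings of the stored lines along this segment and scan them, updating the polynomial. This finds the unique point with $f=v$ in time $O(L_\Delta\log L_\Delta)$. We split the arc there and recurse.

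This procedure is quicksort applied to the crossing points on the arc. By (6), its total expected cost is $O(gn\log^2(gn))$.

At the end there are at most $g+gn$ arcs. Each is a segment or has a triangle on which $f$ is a nonconstant polynomial of degree at most three. □

**Theorem 6.1** *The solution set of (P) has size $O(gnr\log^*r)$. Its boundary can be listed in expected time $O(gnr\log^3(gnr))$.*

*Proof* Lemma 5.2, with $E=O(gn+q)$ and $q\le nr$, gives $F^*$ within the stated time. Compute the sets $K_l=\{f_l\le F^*\}$ by Lemma 6.1. Each is the region between the graphs of a convex and a concave function on an interval, and these functions have $O(gn)$ pieces.

Restrict all the functions to the intersection of the intervals, and sort their $O(gnr)$ breakpoints. Dividing at every $r$-th breakpoint gives $O(gn)$ subintervals with $O(r)$ pieces in each. On each subinterval, apply Theorem 2.1(4) to the maximum of the convex functions and to the minimum of the concave ones. This produces $O(gnr\log^*r)$ pieces in time $O(gnr\log^2r)$.

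The set $S$ is the region above the first envelope and below the second, and one simultaneous scan extracts it. □

Together with Corollary 4.1, this determines the worst case up to logarithmic factors. We finally show that the product $gnr$ requires four regions.

**Proposition 6.1** *If $M\le3$, the solution set has size $O(gn+r)$.*

*Proof* We may assume that $S$ has interior. Then some $f_l$ equals $F^*$ on an open set, so $\min f_l=F^*$. By Lemma 6.1, $S$ lies in the polygon $K_l=\{f_l\le F^*\}$, which has at most $g$ sides. Every $\bar d_i$ with $\delta_i^l>0$ is affine on $K_l$.

There are at least two such indices $i$. Indeed, if $\bar d_i$ is affine near $x$, then each $\langle u_j,x-t\rangle$ has a constant nonzero sign for $t\in T_i$. Hence $\nabla\bar d_i(x)=\nabla\gamma(x-t)\ne0$.

If all $\bar d_i$ are affine on $K_l$, then $S$ is a polygon with at most $g+r$ sides. Otherwise we may assume that $M=3$ and $\delta^l_1\bar d_1+\delta^l_2\bar d_2=F^*$ on $K_l$. Eliminating $\bar d_2$ gives
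$$S=\{x\in K_l:\ \bar d_1(x)\in I,\ \ \bar d_3(x)\le\chi(\bar d_1(x))\},$$
where $I$ is an interval and $\chi$ is piecewise linear with at most $r$ pieces.

Add to $\mathcal L$ the sides of $K_l$, and the level lines of the affine function $\bar d_1|_{K_l}$ at the breakpoints of $\chi$ and the ends of $I$. These lines divide the boundary of $S$ into $O(gn+r)$ pieces. Each piece is straight or lies in an open cell where $S$ is given by one inequality of degree at most three. It therefore consists of $O(1)$ smooth arcs. □

## 7 Concluding remarks

The lower bound applies to any description that lists the smooth pieces of the boundary of $S$. It does not restrict implicit descriptions, such as the value $F^*$ together with the input.

Three points remain open. First, we do not know whether the size can grow faster than $gnr$. Second, our running times count operations on real numbers and are not bounds on bit complexity. Third, $\Phi$ is given by an explicit list of forms. This list is short for the median, center and cent-dian objectives, but it can be exponentially long for general ordered median objectives, which need a separate analysis.
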